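\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\xih}{\hat{\bm\xi}^{(i)}}

\title{A Log-Squared Approximation for Wasserstein Two-Stage Problems with Zero-One Failures and Block-Structured Conic Recourse, and Its Optimality under Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-stage distributionally robust problems in which zero-one parameters record component failures and the ambiguity set is a Wasserstein ball for the Hamming distance. The second stage consists of activities that share capacity bought in the first stage. Each activity can be shed at a penalty or run in one of several explicitly listed modes, and each mode is a bounded conic program that needs certain components to be intact. Costs and resource uses are nonnegative, and capacity can be scaled up at no more than proportional cost. For $M$ components and at most $n$ modes per activity, we give a conservative conic approximation of polynomial size that is within a factor $O(\log M\log n)$ of optimal, for all samples, radii and penalties. For polyhedral data of length $I$, this is a polynomial-time $O(\log^2 I)$-approximation. We prove that no polynomial-time algorithm approximates the optimal value within $o(\log^2 I)$ unless the Gap Exponential Time Hypothesis (Gap-ETH) fails. On the same class, the penalty-based Lov\'asz--Schrijver approximations can be off by a factor $\Omega(M)$ at level $\Omega(M)$. If capacities are fixed, Gap-ETH rules out every factor $I^{o(1)}$.
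\end{abstract}

\section{Motivation}

Capacity in a network must be installed before anyone knows which components will fail. Failures are rare, dependent and expensive, and historical data contain few of the possible failure states. Subramanyam, El Tonbari and Kim~\cite{SEK} propose to address this setting with the problem
\begin{equation}\label{eq:dro}
v^\star=\inf_{\bm x\in\mathcal X}\; c(\bm x)+\sup_{\mathbb P\in\mathcal P}\E_{\mathbb P}\big[\Q(\bm x,\tilde{\bm\xi})\big].
\end{equation}
Here $\tilde{\bm\xi}\in\{0,1\}^M$ marks the failed components, and $\Q$ is the optimal value of a second-stage conic program. The set $\mathcal P$ contains all distributions on $\{0,1\}^M$ within type-1 Wasserstein distance $\varepsilon$ of the empirical distribution of samples $\hat{\bm\xi}^{(1)},\dots,\hat{\bm\xi}^{(N)}$. Unless stated otherwise, the underlying metric is $\norm{\bm\xi-\bm\xi'}_1$.

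They show that~\eqref{eq:dro} is NP-hard and construct conservative approximations by lift-and-project. These approximations perform well in experiments. The guarantee proved for them, however, requires $N\varepsilon\to0$, whereas the finite sample guarantee in the same paper requires a radius of order at least $N^{-1/2}$. This leaves a basic question open. At a given positive radius, how close to $v^\star$ can a tractable approximation be guaranteed to come, and which approximation achieves this?

We answer the question for a class of capacity planning problems with conic recourse. The following instance shows that lift-and-project does not supply the answer.

\begin{example}\label{ex}
Let $m\ge4$ be even and $M=2m$. One unit of traffic can use a main route, which has cost $0$ and passes through nodes $1,\dots,m$. For each $j\in\{m+1,\dots,2m\}$, it can also use a bypass of cost $1$ through node $j$. Unserved traffic costs $m$ per unit. There are no capacity constraints, and no failure has been observed.

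The loss is $0$ if the main route is intact, $m$ if all routes are broken, and $1$ otherwise. It never exceeds the number of failures, and one failure on the main route attains this bound. Hence $v^\star=\varepsilon$ for $\varepsilon\le1$. We will see that at $\varepsilon=8/M$, the penalty-based lift-and-project approximation has value at least $1$, even at level $M/4$.
\end{example}

\section{Distributionally Robust Model for Component Failures}

\subsection{Block-structured conic recourse}\label{sec:model}

There are $L$ resources and $K$ activities. The first-stage decision $\bm x=(\bm u,\bm h)$ specifies capacities $\bm u\in\mathbb R^L_+$ and activity levels $\bm h\in\mathbb R^K_+$. The set $\mathcal X$ is nonempty and convex, and $c$ is convex and nonnegative. In most applications $\mathcal X$ fixes $\bm h$ to a demand vector.

Activity $k$ has an explicitly given list $\R_k$ of at most $n$ \emph{modes}, and different activities have disjoint lists. Mode $r$ has a \emph{support} $S_r\subseteq[M]$, consisting of the components that it needs. It also has a nonempty compact conic-representable set $\mathcal Y_r\subseteq\mathbb R_+\times\mathbb R_+^L$ of attainable pairs of unit cost and unit resource use. Homogenizing the representation of $\mathcal Y_r$ gives one for the cone
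\[
\mathcal K_r=\{(w,wq,w\bm a): w\ge0,\ (q,\bm a)\in\mathcal Y_r\}.
\]
The second-stage loss is
\begin{equation}\label{eq:Q}
\Q(\bm x,\bm\xi)=\min_{(w_r,q_r,\bm a_r)\in\mathcal K_r}
\left\{\sum_r q_r:\
\begin{array}{l}
\sum_{r\in\R_k}w_r=h_k\ \ \forall k\in[K],\qquad \sum_r\bm a_r\le\bm u\\[2pt]
\xi_j=1\implies\sum_{r:\,j\in S_r}w_r=0\ \ \forall j\in[M]
\end{array}\right\}.
\end{equation}
This is a conic loss with indicator constraints of the kind considered in~\cite{SEK}. All activities may be rearranged after the failures are known. We make two assumptions.
\begin{itemize}
\item[\textbf{(A1)}] Each activity $k$ has a \emph{shedding mode} $r$, with $S_r=\emptyset$ and $\mathcal Y_r=\{(g_k,\bm0)\}$ for a penalty $g_k\ge0$.
\item[\textbf{(A2)}] If $(\bm u,\bm h)\in\mathcal X$ and $\kappa\ge1$, then $(\kappa\bm u,\bm h)\in\mathcal X$ and $c(\kappa\bm u,\bm h)\le\kappa\,c(\bm u,\bm h)$.
\end{itemize}
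Assumption (A1) makes the second stage feasible. Assumption (A2) holds when capacity has a nonnegative linear price and no upper bound. The class contains the following problems.
\begin{itemize}
\item \emph{Multi-commodity network design on listed routes.} The network may be directed, routing costs and penalties are arbitrary nonnegative numbers, and a component may be a node, an arc or a shared-risk group.
\item \emph{Capacity planning for unreliable facilities.} Customers are activities, with one mode per facility.
\item \emph{Conic subsystems that share capacity.} Suppose that each subsystem is a bounded conic program with nonnegative cost and resource use, can be shed, and has indicator constraints for at most $b$ components. It is described by shedding and $2^b$ further modes, one for each set of components that it is allowed to use.
\end{itemize}
The class does not contain the optimal power flow model of~\cite{SEK}. It contains the network design model of~\cite{SEK} once the admissible routes are listed and the upper bounds on capacity are removed.

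\subsection{Contributions}

Work on two-stage Wasserstein problems has concentrated on exact reformulations, tractable special cases and decomposition algorithms~\cite{MEK,HK,Xie,BFK}. Multiplicative guarantees were obtained by Linhares and Swamy~\cite{LS} for covering problems such as set cover and facility location, in which a scenario specifies the demands. Like them, we approximate the dual of the worst-case expectation with separate factors on the loss and on the transport cost. In our model a scenario removes options from the second stage, so the inner problem is one of interdiction. Pricing the interdiction budget is known to help for a single maximum flow~\cite{Burch}. We are not aware of an earlier polylogarithmic guarantee for~\eqref{eq:dro}--\eqref{eq:Q}.

Our main contributions are the following.
\begin{enumerate}
\item Under (A1) and (A2), we construct a conservative conic approximation of polynomial size with ratio $O(\log M\log n)$. The ratio does not depend on the radius, the sample, the penalties, or the numbers of activities and resources.
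\item We prove that this order is optimal. Under Gap-ETH, the best polynomial-time ratio for the optimal value of polyhedral instances of length $I$ has order $\log^2I$. Under the weaker hypothesis that NP has no subexponential algorithms, we lose a factor $\log\log I$, and the lower bound also applies to finding a good decision.
\item We show that the penalty-based hierarchies of~\cite{SEK} have ratio $\Omega(M)$ at level $\Omega(M)$ on this class. We also show that without (A2), Gap-ETH excludes every ratio $I^{o(1)}$.
\end{enumerate}

Several ingredients come from earlier work. Ranked backup assignments are a standard device in reliable facility location~\cite{SD}. Our upper bound uses randomized rounding for hitting sets together with geometric grouping, as is done for density problems in network design~\cite{CHKS}. Our lower bound uses the set cover gadget of Lund and Yannakakis~\cite{LY} and Dinur's repetition with unordered questions~\cite{Dinur}. Geometric scales were used to prove logarithmic hardness in~\cite{DFHS}, and nearly log-squared hardness is known for the group Steiner tree problem through a different construction~\cite{HKr}. The new step in our reduction is to hash the labels at many resolutions and apply the gadget inside every hash bucket. This multiplies two logarithmic gaps while keeping the size polynomial.

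Section~\ref{sec:backup} presents the approximation and Section~\ref{sec:complexity} the lower bounds. Proofs are given in the appendices.

\paragraph{Notation.}
We write $[M]=\{1,\dots,M\}$ and $\mu(S)=\sum_{j\in S}\mu_j$. Vectors are bold and are compared componentwise. The symbol $\log$ denotes the binary logarithm. An instance is \emph{polyhedral} if $c$ is linear, $\mathcal X$ and all $\mathcal Y_r$ are polyhedra, and all data are rational. Its encoding length is $I$.

\section{Backup Approximations}\label{sec:backup}

Wasserstein duality (see~\cite{GK} or~\cite[Lemma~1]{SEK}) states that, for every $\bm x$,
\begin{equation}\label{eq:dual}
\sup_{\mathbb P\in\mathcal P}\E_{\mathbb P}[\Q(\bm x,\tilde{\bm\xi})]
=\min_{\alpha\ge0}\ \alpha\varepsilon+\frac1N\sum_{i=1}^NZ_i(\bm x,\alpha),
\end{equation}
where
\[
Z_i(\bm x,\alpha)=\max_{\bm\xi\in\{0,1\}^M}\big\{\Q(\bm x,\bm\xi)-\alpha\norm{\bm\xi-\xih}_1\big\}.
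\]
Taking $\bm\xi=\xih$ shows that $Z_i\ge0$. We replace $Z_i$ by a tractable upper bound.

\subsection{Conic formulation}

Let $T=\lceil\log(2M)\rceil$, and let $\R_k^i\subseteq\R_k$ contain the modes that are intact in sample $i$. We give each unit of an activity a sequence of modes of ranks $0,\dots,T$ and reserve capacity for all of them. After a failure, the unit uses its first intact mode. The operating cost at rank $t\ge1$ is charged to every component needed at rank $t-1$, and no component may be charged more than $\alpha$ in total.

Because a charge involves only two consecutive ranks, the sequences can be encoded as a flow. For each activity $k$, modes $r,r'\in\R_k^i$ and rank $t\in[T]$, introduce variables
\[
\bm y^0_r=(w^0_r,q^0_r,\bm a^0_r)\in\mathcal K_r,\qquad
\bm y^t_{rr'}=(w^t_{rr'},q^t_{rr'},\bm a^t_{rr'})\in\mathcal K_{r'}.
\]
Here $w^t_{rr'}$ is the amount whose modes at ranks $t-1$ and $t$ are $r$ and $r'$. Write $w^t_{r'}=\sum_rw^t_{rr'}$, and define
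\begin{subequations}\label{eq:B}
\begin{align}
B_i(\bm x,\alpha)=\min\quad&\sum_rq^0_r\label{eq:Bobj}\\
\text{subject to}\quad&\sum_{r\in\R^i_k}w^0_r=h_k,\qquad\sum_{r'}w^t_{rr'}=w^{t-1}_r&&\forall k,\ r,\ t\in[T],\label{eq:Bflow}\\
&w^T_r=0&&\forall r:\ S_r\ne\emptyset,\label{eq:Bend}\\
&\sum_r\bm a^0_r+\sum_{t\in[T]}\sum_{r,r'}\bm a^t_{rr'}\le\bm u,\label{eq:Bcap}\\
&\sum_{t\in[T]}\ \sum_{r:\,j\in S_r}\ \sum_{r'}q^t_{rr'}\le\alpha&&\forall j\in[M].\label{eq:Bcharge}
\end{align}
\end{subequations}
Shedding at every rank is feasible, so $B_i$ is finite. The \emph{backup approximation} is
\begin{equation}\label{eq:vB}
v^B=\inf_{\bm x\in\mathcal X,\ \alpha\ge0}\ c(\bm x)+\alpha\varepsilon+\frac1N\sum_{i=1}^NB_i(\bm x,\alpha).
\end{equation}
Since $\bm x$ and $\alpha$ enter~\eqref{eq:B} linearly, this is a single convex program with $O(NKn^2T)$ copies of the cones $\mathcal K_r$. For a polyhedral instance, it is a linear program of polynomial size. It requires neither a penalty parameter nor bounds on dual variables.

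\begin{proposition}[Conservativeness]\label{prop:safe}
Under (A1), $Z_i(\bm x,\alpha)\le B_i(\bm x,\alpha)$ for all $\bm x\ge\bm0$, $\alpha\ge0$ and $i\in[N]$. Hence the objective value of any solution $(\bm x,\alpha)$ of~\eqref{eq:vB} is an upper bound on the objective value of $\bm x$ in~\eqref{eq:dro}.
\end{proposition}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\subsection{Approximation quality}

A backup sequence uses little of the freedom in~\eqref{eq:Q}. Activities share no spare capacity, and none gives way to another. The next theorem bounds the cost of this restriction. Let $\Delta\ge1$ be an upper bound on the sizes of the supports, and set
\[
\chi=\min\{\ln(2n),\Delta\},\qquad\kappa=2(T+1),\qquad\gamma=8(T+1)\chi.
\]

\begin{theorem}[Approximation guarantee]\label{thm:upper}
Under (A1), for all $\bm u,\bm h\ge\bm0$, $\alpha\ge0$ and $i\in[N]$,
\begin{equation}\label{eq:key}
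B_i\big((\kappa\bm u,\bm h),\gamma\alpha\big)\le4\,Z_i\big((\bm u,\bm h),\alpha\big).
\end{equation}
If (A2) also holds, then for every sample and every radius $\varepsilon\ge0$,
\[
v^\star\le v^B\le\gamma\,v^\star .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The ratio is $O(\log M\log n)$ in general and $O(\log M)$ for unreliable facilities, where $\Delta=1$. For polyhedral instances, one linear program gives both a decision and a certified cost within a factor $O(\log^2I)$ of optimal.

\setcounter{example}{0}
\begin{example}[continued]
Use the main route at rank $0$, split the traffic equally among the bypasses at rank $1$, and shed at all later ranks. The cost at rank $0$ is zero, and every node is charged exactly $1$. Thus $v^B=\varepsilon=v^\star$ for $\varepsilon\le1$.
\end{example}

\begin{remark}[Other metrics]
The same ratio holds for the metric of any $p$-norm, $1\le p\le\infty$. On binary vectors, this metric equals $\varphi(\norm{\bm\xi-\bm\xi'}_1)$ for a concave nondecreasing $\varphi$ with $\varphi(0)=0$. For $l\in[M]$, put $b_l=\varphi(l)-\varphi(l-1)\ge0$ and $a_l=\varphi(l)-lb_l\ge0$. Then $\varphi(z)=\min_l(a_l+b_lz)$ on $\{0,\dots,M\}$. The function $Z_i(\bm x,\alpha)$ in~\eqref{eq:dual} is therefore replaced by $\max_l\{Z_i(\bm x,\alpha b_l)-\alpha a_l\}$. Make the same replacement for $B_i$. Conservativeness is preserved, and so is~\eqref{eq:key}, because $\gamma\ge4$ and $a_l\ge0$.
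\end{remark}

\subsection{Comparison with lift-and-project}\label{sec:LS}

The penalty reformulation of~\cite{SEK} for indicator constraints lets a broken route be used at an extra unit cost of $\rho$ per failed node. In Example~\ref{ex}, let $q_r$ be the unit cost of mode $r$. The reformulation leads to the continuous relaxation
\[
\mathcal Z^0=\Big\{(\bm\xi,\lambda,\bm\mu,\tau)\in[0,1]^M\times\mathbb R_+\times\mathbb R^M_+\times\mathbb R_+:\
\norm{\bm\xi}_1\le\tau,\ \ \lambda\le q_r+\sum_{j\in S_r}(\rho\xi_j-\mu_j)\ \ \forall r\Big\}.
\]
Let $\mathcal Z^t$ result from $t$ rounds of the linear or the positive semidefinite Lov\'asz--Schrijver operator~\cite{LovS} on the variables $\bm\xi$. The level-$t$ approximation is
\[
v^t=\inf_{\alpha\ge0}\ \alpha\varepsilon+\sup_{\mathcal Z^t}\,(\lambda-\alpha\tau).
\]
The penalized loss agrees with the true loss on $\{0,1\}^M$ only if $\rho\ge m$. To see this, let all bypasses and one node of the main route fail.

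\begin{proposition}[Linear gap at a linear level]\label{prop:LS}
In Example~\ref{ex}, let $\varepsilon=8/M$ and $\rho\ge m/2$. Then $v^t\ge(M/8)\,v^\star$ for every $t\le M/4$, in both hierarchies.
\end{proposition}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\section{Complexity Analysis}\label{sec:complexity}

The two logarithms in Theorem~\ref{thm:upper} have different sources. The factor $\log n$ is the price of disabling many modes of one activity. The factor $\log M$ arises because different activities are vulnerable to failure sets of different sizes. We now show that their product cannot be avoided.

All algorithms in this section are deterministic. An algorithm \emph{approximates $v^\star$ within $\varrho$} if it returns a number in $[v^\star,\varrho v^\star]$. Gap-ETH~\cite{Dinur,MR} asserts that, for some $\eta,\eta'>0$, no algorithm with running time $O(2^{\eta'm})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\eta m$ clauses. We write $\mathrm{SUBEXP}=\bigcap_{\vartheta>0}\mathrm{DTIME}(2^{I^\vartheta})$.

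\subsection{A matching lower bound}

\begin{theorem}[Log-squared hardness]\label{thm:lower}
Fix a rational $\varepsilon\in(0,1]$. Consider polyhedral instances satisfying (A1) and (A2), with $N=1$, $\hat{\bm\xi}^{(1)}=\bm0$, no resources, unit penalties and no other costs. No polynomial-time algorithm approximates $v^\star$ within
\begin{enumerate}
\item[(i)] $o(\log^2I)$, unless Gap-ETH fails;
\item[(ii)] $o(\log^2I/\log\log I)$, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$;
\item[(iii)] $O(\log I\,\log\log I)$, unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
These statements hold even if $\mathcal X$ is a single point. If $\mathcal X$ may be a line segment, then (ii) also holds for algorithms that return only a decision whose cost is within the stated factor of $v^\star$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The reduction starts from Label Cover and creates a component for each vertex and label. A failure set thus assigns a list of labels to each vertex. For $t=1,\dots,H$, the labels on each edge are hashed into $2^t$ buckets, and each bucket becomes an activity. This activity is lost only if the two lists agree inside the bucket or place more than $D$ labels in it.

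A satisfying labeling disables one activity per edge at each of the $H$ resolutions. Lists of total size $\nu$ that do not agree disable only $O(\nu/D)$ activities on average, summed over all resolutions. The reason is that coarse resolutions have few buckets, while fine resolutions have few crowded buckets. The loss per failure therefore differs by a factor of order $HD$.

\subsection{Role of the assumptions}

The scalability of capacity cannot be dropped from Theorem~\ref{thm:upper}.

\begin{proposition}[Fixed capacities]\label{prop:fixed}
Fix a rational $\varepsilon\in(0,1]$. For polyhedral instances satisfying (A1) in which $\bm u$ and $\bm h$ are fixed, no polynomial-time algorithm approximates $v^\star$ within $I^{o(1)}$, unless Gap-ETH fails.
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

It also matters that the Wasserstein ball limits the number of additional failures only on average. Consider the classical robust problem with at most $\Gamma$ failures, one activity, a unit penalty and otherwise free modes. Its value is positive exactly when the supports of the free modes have a hitting set of size at most $\Gamma$. It therefore admits no finite ratio unless $\mathrm P=\mathrm{NP}$. Table~\ref{tab} summarizes these results.

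\begin{table}[ht]
\centering
\caption{Polynomial-time approximability of the optimal value for polyhedral instances under (A1).}\label{tab}
\begin{tabular}{lll}
\toprule
Model & Attainable ratio & Unattainable ratio\\
\midrule
Wasserstein ball, with (A2) & $O(\log^2I)$ & $o(\log^2I)$ under Gap-ETH\\
Wasserstein ball, fixed capacities & not studied here & $I^{o(1)}$ under Gap-ETH\\
At most $\Gamma$ failures, with (A2) & -- & any finite ratio, if $\mathrm P\ne\mathrm{NP}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

For block-structured conic recourse with listed modes and scalable capacity, ranked backups come within a log-squared factor of the fully adaptive distributionally robust optimum. They are computed by one convex program, and under Gap-ETH no polynomial-time method estimates the optimum within a ratio of smaller order. Because the guarantee holds at every radius, it can be combined with any finite sample guarantee for the Wasserstein ball. Our results concern the worst case, and we have not compared the backup approximation with lift-and-project numerically. Second stages that are coupled by physical laws, such as power flow, remain outside the analysis.

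\appendix

\section{Proofs for Section~\ref{sec:backup}}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:safe}]
Fix a feasible solution of~\eqref{eq:B} and a scenario $\bm\xi$. Let $F=\{j:\xi_j=1,\ \hat\xi^{(i)}_j=0\}$. A mode of $\R^i_k$ is intact under $\bm\xi$ exactly when its support avoids $F$.

By~\eqref{eq:Bflow}, the variables $w$ of activity $k$ form a flow of value $h_k$ in a layered graph. Decompose this flow into paths $(r_0,\dots,r_T)$, and stop each path at its first intact mode. Such a mode exists by~\eqref{eq:Bend}. Let $\zeta^0_r$ be the fraction of $w^0_r$ that stops at rank $0$, and let $\zeta^t_{rr'}$ be the fraction of $w^t_{rr'}$ that stops at rank $t$. Fractions of zero flows are taken to be zero. Operate mode $r'$ at the point
\[
\zeta^0_{r'}\bm y^0_{r'}+\sum_{t\in[T]}\sum_r\zeta^t_{rr'}\bm y^t_{rr'}\in\mathcal K_{r'}.
\]
This solution meets every activity level and uses only intact modes. It respects the capacities by~\eqref{eq:Bcap}, since resource uses are nonnegative. Moreover, $\zeta^t_{rr'}=0$ unless $S_r\cap F\ne\emptyset$. Since costs are nonnegative, \eqref{eq:Bcharge} gives
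\[
\Q(\bm x,\bm\xi)\le\sum_rq^0_r+\sum_{j\in F}\sum_{t\in[T]}\sum_{r:\,j\in S_r}\sum_{r'}q^t_{rr'}
\le\sum_rq^0_r+\alpha\norm{\bm\xi-\xih}_1 .
\]
Hence $Z_i\le B_i$. The second assertion follows from~\eqref{eq:dual}.
\end{proof}

For Theorem~\ref{thm:upper}, fix $\bm x=(\bm u,\bm h)$, $\alpha$ and $i$, and write $Z=Z_i(\bm x,\alpha)$. For resource prices $\bm\lambda\ge\bm0$, let
\[
\phi_r(\bm\lambda)=\min\{q+\bm\lambda^\top\bm a:(q,\bm a)\in\mathcal Y_r\}\ge0 .
\]
Given $F\subseteq[M]$, let $\bm\xi^F$ be the scenario that adds the failures $F$ to $\xih$. Pricing the resources in an optimal solution of~\eqref{eq:Q}, and then using the definition of $Z$, gives
\begin{equation}\label{eq:weak}
\sum_kh_k\min_{r\in\R^i_k:\ S_r\cap F=\emptyset}\phi_r(\bm\lambda)
\le\Q(\bm x,\bm\xi^F)+\bm\lambda^\top\bm u
\le Z+\alpha|F|+\bm\lambda^\top\bm u .
\end{equation}
The following lemma turns this inequality into a bound on modes whose supports have small weight.

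\begin{lemma}\label{lem:light}
Let $\bar{\bm\mu}\in\mathbb R^M_+$, $W=\norm{\bar{\bm\mu}}_1$, $\theta>0$ and $\bm\lambda\ge\bm0$. Then
\[
\Phi(\theta,\bm\lambda):=\sum_kh_k\min_{r\in\R^i_k:\ \bar\mu(S_r)\le\theta}\phi_r(\bm\lambda)
\ \le\ 2\Big(Z+\bm\lambda^\top\bm u+\frac{\alpha\chi W}{\theta}\Big).
\]
\end{lemma}

\begin{proof}
The minima are over nonempty sets by (A1). Call a mode \emph{heavy} if $\bar\mu(S_r)>\theta$. We construct a random set $F$ with two properties. First, $\E|F|\le\chi W/\theta$. Second, for each $k$, with probability at least $1/2$, the set $F$ meets the supports of all heavy modes of activity $k$.

If $\chi=\ln(2n)$, include each $j$ independently with probability $1-\exp(-\chi\bar\mu_j/\theta)\le\chi\bar\mu_j/\theta$. A heavy support is missed with probability at most $e^{-\chi}=1/(2n)$, and a union bound over the modes of activity $k$ applies. If $\chi=\Delta$, take $F=\{j:\bar\mu_j>\theta/\Delta\}$. This set meets every heavy support and has at most $\Delta W/\theta$ elements.

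Since $\phi_r\ge0$, the left-hand side of~\eqref{eq:weak} has expectation at least $\Phi(\theta,\bm\lambda)/2$. Taking expectations in~\eqref{eq:weak} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call a choice of the conic variables a \emph{plan} if it satisfies~\eqref{eq:Bflow} and~\eqref{eq:Bend}. Each plan determines a triple $(C,\bm A,\bm G)$, consisting of the objective~\eqref{eq:Bobj} and the left-hand sides of~\eqref{eq:Bcap} and~\eqref{eq:Bcharge}. These triples form a nonempty compact convex set. Inequality~\eqref{eq:key} says that one of them is at most $(4Z,\kappa\bm u,\gamma\alpha\bm1)$.

Suppose that none is. Strict separation gives nonnegative multipliers $(\sigma,\bm\lambda,\bm\mu)$ such that
\begin{equation}\label{eq:sep}
\min_{\text{plans}}\ \big(\sigma C+\bm\lambda^\top\bm A+\bm\mu^\top\bm G\big)>4\sigma Z+\kappa\bm\lambda^\top\bm u+\gamma\alpha\norm{\bm\mu}_1 .
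\end{equation}
By compactness, both sides are continuous in the multipliers. We may therefore assume that $\sigma>0$ and that every $\mu_j>0$, and then rescale so that $\sigma=1$. We construct a plan that violates~\eqref{eq:sep}.

Let $\bar\mu_j=\mu_j+\norm{\bm\mu}_1/M$. Then $W=\norm{\bar{\bm\mu}}_1=2\norm{\bm\mu}_1$ and $\bar\mu_j>W/(2M)$ for all $j$. Define
\[
\theta_{-1}=1,\qquad\theta_t=2^{-t}\min\{W,\tfrac12\}\quad(t=0,\dots,T).
\]
For each activity $k$ and each $t\in\{0,\dots,T\}$, choose a mode $r_{kt}\in\R^i_k$ that minimizes $\phi_r(\bm\lambda/\theta_{t-1})$ subject to $\bar\mu(S_r)\le\theta_t$. Let $(q_{kt},\bm a_{kt})\in\mathcal Y_{r_{kt}}$ attain this value. Send all $h_k$ units along the sequence $(r_{k0},\dots,r_{kT})$, using these operating points. Because $\theta_T\le W/(2M)<\min_j\bar\mu_j$, the mode $r_{kT}$ has empty support. We have thus defined a plan.

Using $\mu(S_{r_{k,t-1}})\le\theta_{t-1}$ for $t\ge1$, we obtain
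\begin{align}
C+\bm\lambda^\top\bm A+\bm\mu^\top\bm G
&=\sum_kh_k\Big[q_{k0}+\sum_{t=0}^T\bm\lambda^\top\bm a_{kt}+\sum_{t=1}^T\mu(S_{r_{k,t-1}})\,q_{kt}\Big]\notag\\
&\le\sum_{t=0}^T\sum_kh_k\big(\theta_{t-1}q_{kt}+\bm\lambda^\top\bm a_{kt}\big)
=\sum_{t=0}^T\theta_{t-1}\,\Phi(\theta_t,\bm\lambda/\theta_{t-1}).\label{eq:sum}
\end{align}
Whenever $\theta_{t-1}=2\theta_t$, Lemma~\ref{lem:light} gives
\begin{equation}\label{eq:term}
\theta_{t-1}\,\Phi(\theta_t,\bm\lambda/\theta_{t-1})\le2\theta_{t-1}Z+2\bm\lambda^\top\bm u+4\alpha\chi W .
\end{equation}
The only other case is $t=0$ and $\theta_0=W$. Then every mode satisfies $\bar\mu(S_r)\le\theta_0$, and~\eqref{eq:weak} with $F=\emptyset$ gives $\Phi(\theta_0,\bm\lambda)\le Z+\bm\lambda^\top\bm u$. So~\eqref{eq:term} holds in this case too.

Since $\sum_{t=0}^T\theta_{t-1}\le1+2\theta_0\le2$ and $Z\ge0$, the sum in~\eqref{eq:sum} is at most
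\[
4Z+2(T+1)\bm\lambda^\top\bm u+8(T+1)\chi\alpha\norm{\bm\mu}_1 .
\]
This contradicts~\eqref{eq:sep} and proves~\eqref{eq:key}.

Proposition~\ref{prop:safe} gives $v^\star\le v^B$. For the other bound, take any $\bm x=(\bm u,\bm h)\in\mathcal X$ and $\alpha\ge0$. By (A2) and~\eqref{eq:key}, the point $((\kappa\bm u,\bm h),\gamma\alpha)$ is feasible in~\eqref{eq:vB}, with objective value at most
\[
\kappa\,c(\bm x)+\gamma\alpha\varepsilon+\frac4N\sum_iZ_i(\bm x,\alpha)
\le\gamma\Big(c(\bm x)+\alpha\varepsilon+\frac1N\sum_iZ_i(\bm x,\alpha)\Big).
\]
The inequality holds because all terms are nonnegative and $\gamma\ge\kappa\ge4$. Taking the infimum and using~\eqref{eq:dual} gives $v^B\le\gamma v^\star$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:LS}]
The argument follows the rank lower bounds of~\cite{CD}. It suffices to treat the positive semidefinite hierarchy, which is the stronger one. For $A\subseteq[m]$ and $J\ge1$, let $\bm z(A,J)$ be the point with $\xi_j=1/J$ for $j\in A$, $\xi_j=0$ otherwise, $\lambda=1$, $\bm\mu=\bm0$ and $\tau=|A|/J$. For $j\in[m]$, the point $\bm z(\{j\},1)$ lies in $\mathcal Z^0$ and has binary $\bm\xi$, so it lies in every $\mathcal Z^t$.

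We claim that $\bm z(A,J)\in\mathcal Z^t$ whenever $m/2+t\le|A|\le J\le m^2/4$. For $t=0$, the constraint of the main route holds because $\rho|A|/J\ge1$, and the others hold because $q_r\ge1$. For $t\ge1$ and $j\in A$, write
\[
\bm z(A,J)=\tfrac1J\,\bm z(\{j\},1)+\tfrac{J-1}J\,\bm z(A\setminus\{j\},J-1).
\]
The two points on the right have $\xi_j=1$ and $\xi_j=0$, respectively, and both lie in $\mathcal Z^{t-1}$. For $j\in[M]\setminus A$, the point $\bm z(A,J)$ itself lies in $\mathcal Z^{t-1}$ and has $\xi_j=0$. The lifted matrix defined by these decompositions is $\operatorname{diag}(\bm\xi)$. It is symmetric, and $\operatorname{diag}(\bm\xi)\succeq\bm\xi\bm\xi^\top$ by the Cauchy--Schwarz inequality, since $\norm{\bm\xi}_1\le1$. This proves the claim.

In particular, $\bm z([m],m^2/4)\in\mathcal Z^t$ for $t\le m/2=M/4$. This point has $\lambda=1$ and $\tau=4/m=\varepsilon$. Hence $v^t\ge1$, while $v^\star=8/M$.
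\end{proof}

\section{Proofs for Section~\ref{sec:complexity}}\label{app:lower}

A \emph{Label Cover instance} consists of a loopless multigraph $(V,E)$, a rational probability vector $(p_e)_{e\in E}$, an alphabet $[R]$, and two maps $\pi_{e,v},\pi_{e,v'}:[R]\to[R]$ for each edge $e=\{v,v'\}$. A labeling $\sigma:V\to[R]$ satisfies $e$ if $\pi_{e,v}(\sigma(v))=\pi_{e,v'}(\sigma(v'))$. The \emph{value} is the largest total probability of satisfied edges. Projection games are a special case. We use the following published results.
\begin{itemize}
\item[(F1)] \emph{PCP theorem}~\cite{ALMSS}. For some $\eta>0$, there is a polynomial-time reduction from SAT to 3-CNF formulas that preserves satisfiability and maps unsatisfiable inputs to formulas in which every assignment violates at least an $\eta$ fraction of the clauses.
\item[(F2)] \emph{Parallel repetition} (\cite{Rao}; \cite[Corollary~1.2]{DS}). If a projection game has value at most $1-\eta$, its $\ell$-fold repetition has value at most $(1-\eta^2/16)^\ell$.
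\item[(F3)] \emph{Small soundness}~\cite[Corollary~1.4]{DS}. For every constant $C>0$, it is NP-hard to distinguish value $1$ from value at most $(\log z)^{-C}$ in Label Cover instances of size $z$ with alphabet size at most $z$.
\item[(F4)] \emph{Universal sets}~\cite{NSS}. For $D\le R$, one can construct in time polynomial in $2^D$ and $R$ a family $\mathcal U$ of subsets of $[R]$ with the following property. For all disjoint $B,B'\subseteq[R]$ with $|B|+|B'|\le D$, some $A\in\mathcal U$ satisfies $A\cap B=\emptyset$ and $B'\subseteq A$.
\end{itemize}

\begin{lemma}[Reduction]\label{lem:red}
Let $s\ge4$, $D=\lceil\log s\rceil$, $1/s\le\delta\le D^{-6}$ and $H=\lfloor\frac16\log(1/\delta)\rfloor$. Given a Label Cover instance of encoding length at most $s$, one can construct in time $s^{O(1)}$ an instance as in Theorem~\ref{thm:lower}, with $\mathcal X$ a single point, whose loss has the following properties.
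\begin{enumerate}
\item[(a)] If the value is $1$, then $\Q(\bm\xi)\ge\frac H2\norm{\bm\xi}_1$ for some $\bm\xi\ne\bm0$, and $v^\star\ge\varepsilon H/2$.
\item[(b)] If the value is at most $\delta$, then $\Q(\bm\xi)\le\frac{17}D\norm{\bm\xi}_1$ for all $\bm\xi$, and $v^\star\le17\varepsilon/D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The parameters satisfy $H\ge1$, $2^H\le s$ and
\begin{equation}\label{eq:param}
\delta D^38^H\le1 .
\end{equation}
Since the only sample is $\bm0$, the set $\mathcal P$ consists of the distributions with $\E\norm{\tilde{\bm\xi}}_1\le\varepsilon$. The bounds on $v^\star$ therefore follow from those on $\Q$. In (a), one places mass $\varepsilon/\norm{\bm\xi}_1$ on $\bm\xi$ and the rest on $\bm0$. Below we identify a scenario with its set $F$ of failed components.

\emph{Preprocessing.} Let $p(v)=\frac12\sum_{e\ni v}p_e$. Replace each vertex $v$ by $\lfloor p(v)|V|\rfloor+1$ copies, and divide the probability of each edge equally among all pairs of copies of its endpoints. The value does not decrease, since all copies may use the same label. It does not increase, since one may label each original vertex by an independent random copy. The number of vertices at most doubles, so the new instance satisfies
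\begin{equation}\label{eq:reg}
p(v)\le2/|V|\qquad\forall v\in V.
\end{equation}
By duplicating labels, we may also assume that $R\le2s$ is a power of two with $R\ge\max\{2^H,D\}$.

Identify $[R]$ with the field $\mathbb F_R$, and fix a basis over $\mathbb F_2$. For $\omega\in\mathbb F_R$ and $t\in[H]$, let $\psi_{\omega,t}(b)$ consist of the first $t$ coordinates of $\omega b$. If $b\ne b'$ and $\omega$ is uniform, then $\omega(b-b')$ is uniform, so
\begin{equation}\label{eq:hash}
\Pr\nolimits_\omega\big[\psi_{\omega,t}(b)=\psi_{\omega,t}(b')\big]=2^{-t}.
\end{equation}
Let $\mathcal U$ be the family from (F4).

\emph{Construction.} The components are the pairs $(v,a)\in V\times[R]$ and $|V|$ further components, called \emph{gates}. There is an activity $(e,\omega,t,z)$ for each edge $e=\{v,v'\}$, each $\omega\in\mathbb F_R$, each $t\in[H]$ and each $z\in\{0,1\}^t$. Its level is $|V|p_e/R$, its penalty is $1$, and its \emph{bucket} is $C=\psi_{\omega,t}^{-1}(z)$. Apart from shedding, it has the following modes of zero cost:
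\begin{itemize}
\item for each gate, a mode whose support is that gate;
\item for each $A\in\mathcal U$, a mode with support
\[
\{(v,a):\pi_{e,v}(a)\in C\cap A\}\ \cup\ \{(v',a):\pi_{e,v'}(a)\in C\setminus A\}.
\]
\end{itemize}
The construction takes time $s^{O(1)}$. Say that $F$ \emph{blocks} an activity if it meets all of these supports. Let $X_{e,t}$ be the average, over $\omega$, of the number of strings $z$ for which $(e,\omega,t,z)$ is blocked. Then
\[
\Q(F)=|V|\sum_ep_e\sum_{t=1}^HX_{e,t}.
\]

\emph{Proof of (a).} Let $\sigma$ satisfy every edge of positive probability. Let $F$ consist of all gates and all pairs $(v,\sigma(v))$, so that $|F|=2|V|$. Fix a satisfied edge $e$, and let $b$ be the common image of its two labels. For any $\omega$ and $t$, consider the activity whose bucket contains $b$. The support of mode $A$ contains $(v,\sigma(v))$ if $b\in A$, and it contains $(v',\sigma(v'))$ otherwise. This activity is therefore blocked. Hence $X_{e,t}\ge1$ for all $t$, and $\Q(F)\ge|V|H=H|F|/2$.

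\emph{Proof of (b).} If some gate is intact, then $\Q(F)=0$. We may thus assume that $|F|\ge|V|$. Let $L_v=\{a:(v,a)\in F\}$. For $e=\{v,v'\}$, put
\[
B_e=\pi_{e,v}(L_v),\qquad B'_e=\pi_{e,v'}(L_{v'}),\qquad y_e=\frac{|L_v|+|L_{v'}|}{D}.
\]
By~\eqref{eq:reg},
\begin{equation}\label{eq:avg}
\sum_ep_ey_e=\frac2D\sum_vp(v)|L_v|\le\frac{4|F|}{D|V|}.
\end{equation}

Call $e$ \emph{consistent} if $y_e\le2^H$ and $B_e\cap B'_e\ne\emptyset$. Label each vertex with a nonempty list by an independent uniform element of that list, and label the other vertices arbitrarily. A consistent edge is satisfied with probability at least $1/(|L_v||L_{v'}|)\ge4/(D^24^H)$. Since the value is at most $\delta$, inequality~\eqref{eq:param} gives
\begin{equation}\label{eq:cons}
\sum_{e\text{ consistent}}p_e\le\frac{\delta D^24^H}4\le\frac{2^{-H}}{4D}.
\end{equation}

We claim that every other edge satisfies
\begin{equation}\label{eq:level}
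X_{e,t}\le\min\{2^t,\ y_e^2\,2^{-t}\}\qquad\forall t\in[H].
\end{equation}
The bound $2^t$ counts the buckets. If $y_e>2^H$, it also implies the second bound. Otherwise, $B_e$ and $B'_e$ are disjoint. Suppose that a bucket $C$ contains at most $D$ elements of $B_e\cup B'_e$. By (F4), some $A\in\mathcal U$ avoids $B_e\cap C$ and contains $B'_e\cap C$. The support of mode $A$ then avoids $F$, so the activity is not blocked. Every blocked bucket therefore contains more than $D$ elements of $B_e\cup B'_e$, and hence at least $D^2$ ordered pairs of distinct such elements. By~\eqref{eq:hash}, the expected number of these pairs that share a bucket is at most $(Dy_e)^22^{-t}$. This proves~\eqref{eq:level}.

For an edge that is not consistent, summing two geometric series gives
\[
\sum_{t=1}^HX_{e,t}\le\sum_{t\ge1:\,2^t\le y_e}2^t+\sum_{t\ge1:\,2^t>y_e}y_e^22^{-t}\le4y_e .
\]
For a consistent edge, we use $\sum_tX_{e,t}\le2^{H+1}$. By~\eqref{eq:avg}, \eqref{eq:cons} and $|V|\le|F|$,
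\[
\Q(F)\le\frac{16|F|}D+|V|\,2^{H+1}\,\frac{2^{-H}}{4D}\le\frac{17|F|}D .\qedhere
\]
\end{proof}

The next lemma is the unordered repetition of~\cite{Dinur}. We include a proof to fix the parameters.

\begin{lemma}\label{lem:rep}
For every $\eta\in(0,1)$ there is $c_0\in(0,1]$ with the following property. Given $1\le\ell\le m$ and a 3-CNF formula with at most $m$ clauses, one can construct in time $s^{O(1)}$ a Label Cover instance of encoding length at most $s=s(m,\ell)$, where $\ell\le\log s=O(\ell\log(2m/\ell))$. Its value is $1$ if the formula is satisfiable, and at most $2^{-c_0\ell}$ if every assignment violates at least an $\eta$ fraction of the clauses.
\end{lemma}

\begin{proof}
In the clause--variable game, one player receives a random clause and answers with an assignment that satisfies it. The other receives a random variable of that clause and answers with a truth value. They win if the answers agree. This is a projection game. Its value is $1$ in the first case and at most $1-\eta/3$ in the second.

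Draw $\ell$ independent clause--variable pairs. Their multiset is an edge, with the induced probability. The edge joins the multiset of its clauses to the multiset of its variables. A label of the first vertex gives a satisfying assignment for each distinct clause, and a label of the second gives a truth value for each distinct variable. The second map returns these truth values. The first map reads them from the queried clauses, and returns a special symbol if two readings of a variable conflict. After duplicating labels, all labels and images fit in an alphabet of size $8^\ell$.

A satisfying assignment gives a labeling of value $1$. Conversely, a labeling defines strategies for the ordinary $\ell$-fold repetition, and these win whenever the drawn edge is satisfied. The soundness bound follows from (F2). There are at most $\binom{3m+\ell}{\ell}=2^{O(\ell\log(2m/\ell))}$ edges. Their multinomial probabilities have $O(\ell\log(2m))$ bits and are easily computed. This gives the size and time bounds.
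\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An approximation within a factor smaller than $HD/34$ distinguishes the two cases of Lemma~\ref{lem:red}. The instances produced there satisfy $\log I=O(\log s)$.

For (i) and (ii), fix $\vartheta\in(0,1/2)$ and let $\ell=\lceil\vartheta m\rceil$ or $\ell=\lceil m^\vartheta\rceil$, respectively. Apply Lemma~\ref{lem:rep}, followed by Lemma~\ref{lem:red} with $\delta=2^{-c_0\ell}$. The condition $1/s\le\delta\le D^{-6}$ holds for large $m$, and
\begin{equation}\label{eq:gap}
HD=\Omega(\ell\log s)=\Omega\Big(\frac{\log^2s}{\log(2m/\ell)}\Big).
\end{equation}

\emph{(i)} Suppose that a polynomial-time algorithm has ratio $o(\log^2I)$. Take $\eta,\eta'$ as in Gap-ETH. The reduction and the algorithm together take time $s^{O(1)}=2^{O(\vartheta\log(1/\vartheta)m)}$, which is $O(2^{\eta'm})$ for a small enough constant $\vartheta$. For this $\vartheta$, the gap~\eqref{eq:gap} is $\Omega(\log^2s)$, and so $HD/34$ exceeds the ratio for large $m$. This contradicts Gap-ETH.

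\emph{(ii)} Start from (F1). Since $\log\log s\ge\vartheta\log m$, the gap~\eqref{eq:gap} is $\Omega(\vartheta\log^2s/\log\log s)$. An algorithm with ratio $o(\log^2I/\log\log I)$ would decide SAT in time $2^{O(m^\vartheta\log m)}$, where $m$ is polynomial in the input length. As $\vartheta$ is arbitrary, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

\emph{(iii)} Apply Lemma~\ref{lem:red} to (F3), with $C\ge7$, $\delta=(\log z)^{-C}$, and $s$ a fixed power of $z$. For large $z$, the hypotheses hold and $HD=\Omega(C\log s\log\log s)$, with an absolute implied constant. Since $C$ is arbitrary, every ratio $O(\log I\log\log I)$ is NP-hard to attain.

It remains to prove (ii) for an algorithm that returns only a decision. We use Selman's selection argument~\cite{Selman}. Given two formulas, apply the reduction of (ii) to both, with the same $m$ and $\ell$. Combine the two instances on disjoint components and activities. If their activity levels are $\bm h^1$ and $\bm h^2$, let
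\[
\mathcal X=\{(\zeta_1\bm h^1,\zeta_2\bm h^2):\zeta_1,\zeta_2\ge0,\ \zeta_1+\zeta_2=1\}.
\]
Suppose that exactly one formula is satisfiable. Giving it weight $0$ costs at most $17\varepsilon/D$, whereas giving it weight at least $1/2$ costs at least $\varepsilon H/4$. For large $m$, the ratio of the algorithm is below $HD/68$, so it gives the satisfiable formula weight less than $1/2$. Consequently, whenever at least one formula is satisfiable, a formula of smallest weight is satisfiable.

To decide SAT, fix the variables one at a time, and use this rule to choose between the two restrictions of the current formula. The final assignment satisfies the formula if any assignment does. The running time is again $2^{O(m^\vartheta\log m)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
In the construction of Lemma~\ref{lem:red}, keep only the activities with $t=H$. The word ``blocked'' continues to refer to their original modes. For each pair $(e,\omega)$, put $h=|V|p_e/R$ and make three additions.
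\begin{itemize}
\item Add a resource $(e,\omega,z)$ of capacity $h$ for each $z\in\{0,1\}^H$.
\item Give activity $(e,\omega,H,z)$ a further mode, with zero cost and empty support, that uses one unit of resource $(e,\omega,z)$.
\item Add an activity of level $h$ and penalty $1$. Apart from shedding, it has a single mode, with zero cost and empty support, that uses one unit of each of these $2^H$ resources.
\end{itemize}
If no activity $(e,\omega,H,z)$ is blocked, this group has zero loss. If one is blocked, it competes with the added activity for a resource of capacity $h$, so at least $h$ units are shed. Shedding the added activity always suffices. Therefore
\[
\Q(F)=|V|\,\Pr\nolimits_{e,\omega}\big[\text{some activity }(e,\omega,H,z)\text{ is blocked}\big].
\]

If the value is $1$, the set $F$ from the proof of Lemma~\ref{lem:red}(a) has $\Q(F)=|V|=|F|/2$, so $v^\star\ge\varepsilon/2$. Suppose that the value is at most $\delta$. As before, we may assume that $|F|\ge|V|$. For an edge that is not consistent, \eqref{eq:level} bounds the probability over $\omega$ by $\min\{1,y_e^22^{-H}\}\le y_e2^{-H/2}$. By~\eqref{eq:avg} and~\eqref{eq:cons},
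\[
\Q(F)\le\frac{4|F|}{D}\,2^{-H/2}+\frac{|V|}{4D}\,2^{-H}\le5|F|\,2^{-H/2}.
\]
Thus $v^\star\le5\varepsilon2^{-H/2}$, and the two cases differ by a factor of at least $2^{H/2}/10$. With the parameters used for Theorem~\ref{thm:lower}(i), we have $H=\Omega(\log s)$ for each fixed $\vartheta$. The gap then exceeds any ratio $I^{o(1)}$ for large $m$, and the same running time argument contradicts Gap-ETH.
\end{proof}

\end{document}
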